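\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fS}{\mathfrak S}
\newcommand{\sa}{\mathsf a}
\newcommand{\sd}{\mathsf d}
\newcommand{\se}{\mathsf e}
\newcommand{\sg}{\mathsf g}
\newcommand{\sh}{\mathsf h}
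\newcommand{\ba}{\mathbf a}
\newcommand{\bA}{\mathbf A}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}

\title[Merging Speeds]{Merging Speeds in Mixed Paracontrolled Operators and Jumps in Quadratic Stochastic Klein--Gordon Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H15, 35L71, 35R60}
\keywords{Paracontrolled operators; diagonal contractions; multiple speeds; spherical means; norm inflation}

\begin{document}

\begin{abstract}
We determine the singularity, as a function of the propagation speeds, of the Klein--Gordon mixed blocks
\[
 T^{i;j,k}_\Lambda(w)=I_i(w<\Psi_{j,\Lambda})\circ\Psi_{k,\Lambda}
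\]
on $\T^3$. The noise is $\la D\ra^\beta$ applied to space-time white noise, with $0\le\beta<1/20$ and constant color covariance. The distinct-speed operator does not in general converge to the equal-speed operator as the speeds merge. The whole defect is an explicit Volterra integral of spherical means: after it is subtracted, the block is almost surely jointly continuous in the speeds and the cutoff.

We then consider Wick-renormalized quadratic systems with independent noises and data in $H^{3/5}\times H^{-2/5}$. For white noise, solutions exist up to a time that is uniform in the cutoff and in the speeds in a compact range. They jump at a coincidence of speeds if and only if an explicit matrix, attached to one of the coinciding pairs, is nonzero. We identify all joint limits of cutoff and speeds. For $0<\beta<1/20$, the merging of a single pair of speeds causes norm inflation in a fixed Fourier mode at times tending to zero, provided that this matrix does not annihilate the initial position. For $\beta<0$ the dependence on the speeds is continuous.
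\end{abstract}

\maketitle

\section{Introduction}

The solution of a singular stochastic PDE is usually built as a continuous function of finitely many random objects. For parabolic equations the renormalized objects depend continuously on the diffusion coefficient, and the quasilinear theories of \cite{OW,GH} rest on this fact. For the quadratic wave equation in three dimensions, one of the objects is a random operator \cite{GKO}. In a system it takes the form
\begin{equation}\label{eq:block}
 T^{i;j,k}(w)=I_i(w<\Psi_j)\circ\Psi_k ,
\end{equation}
and its three labels carry three propagation speeds $c_i,c_j,c_k$.

Zhao \cite{Z} splits \eqref{eq:block} into a centered second chaos and a deterministic Fourier diagonal. For white noise on $\T^3$ the frequency sum defining the diagonal just fails to converge absolutely. Two different mechanisms are known to make it converge. At equal speeds, Gubinelli, Koch and Oh \cite{GKO} use a cancellation between opposite frequencies. At distinct speeds, a gap between the phases allows an integration by parts in time \cite[Proposition~4.1]{Z}. The second mechanism leads to local well-posedness for
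\begin{equation}\label{eq:cross}
 (\partial_t^2-c_a^2\Delta+1)u_a=u_1u_2+\xi_a,\qquad a=1,2,
\end{equation}
with independent white noises and $c_1\ne c_2$ \cite{Z2}. Its constants deteriorate as the gap closes. In the related problem on $\R^3$ they are bounded by a negative power of the gap \cite[Proposition~2.1]{Z3}.

We ask whether the two constructions fit together. Does the distinct-speed operator, or the distinct-speed solution, converge to its equal-speed counterpart when the gap closes?

The answer is no. Let $\cM_\rho$ be the average over spheres of radius $\rho$, and normalize the white noises with respect to the probability Haar measure of $\T^3$. If $c_1,c_2\to v$ with $\pm(c_1-c_2)>0$, then the solutions of \eqref{eq:cross} converge almost surely on a common time interval. The limit solves the equal-speed system with the additional force
\begin{equation}\label{eq:intro-jump}
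 \pm\frac{\pi^2}{2v^3}\int_0^t s\,\cM_{v(t-s)}(u_1-u_2)(s)\dd s
\end{equation}
in both equations. The two one-sided limits and the equal-speed solution are almost surely pairwise different on every initial time interval. If the noise cutoff $\Lambda$ is removed while the gap closes, and $\Lambda(c_1-c_2)\to\kappa$, the force is
\begin{equation}\label{eq:intro-cross}
 \frac{\pi}{v^3}\int_0^t s\,\Si\bigl(\kappa(t-s)\bigr)\cM_{v(t-s)}(u_1-u_2)(s)\dd s,
 \qquad \Si(x)=\int_0^x\frac{\sin\rho}{\rho}\dd\rho .
\end{equation}

These statements are special cases of results for all triples $(i;j,k)$ and all quadratic systems. We allow the noise to be rougher than white by $\beta$ derivatives, where $0\le\beta<1/20$. Theorems~\ref{thm:op} and~\ref{thm:system} isolate one explicit memory operator that carries all of the singular dependence on speeds and cutoff. For independent white noises, Theorem~\ref{thm:jump} gives a necessary and sufficient algebraic condition for continuity of the solution. For $\beta>0$ the memory term has size $|c_1-c_2|^{-2\beta}$. Theorem~\ref{thm:inflation} shows that it then produces norm inflation, from either side, under a nondegeneracy condition on the data. For \eqref{eq:cross} that condition is $u_1(0)\ne u_2(0)$. Since the dependence is continuous for $\beta<0$, white noise is exactly the threshold.

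The following picture explains the jump, although the proofs do not use it. For massless waves on $\R^3$, the propagator in channel $i$ is a surface measure on $|x|=c_i(t-s)$. The covariance of $\Psi_j(s,0)$ and $\Psi_j(t,x)$ has a jump discontinuity on $|x|=c_j(t-s)$. The diagonal of $T^{i;j,j}$ is the product of the two. At equal speeds it is therefore a Dirac mass multiplied by a step function at its jump. The one-sided limits select the two one-sided values of the step, and the equal-speed construction selects their mean.

This resembles an It\^o--Stratonovich correction. Local corrections of that kind arise from approximations of parabolic equations \cite{HM}. Here the correction is nonlocal, and it appears between continuum equations from which the cutoff has already been removed. Our expansion of the loop at small external frequency is of the type used for hard thermal loops in physics \cite{BP}. We take the paracontrolled system from \cite{GKO} and the colored Wick split from \cite{Z,Z2}. Local solvability at fixed speeds is not our concern, and we have not optimized the bound $1/20$. What we need, and prove, are estimates that remain uniform across coincidences of speeds.

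The results are stated in Section~\ref{sec:setting}. The operator theorem is proved in Section~\ref{sec:operator}, and the theorems on systems in Section~\ref{sec:system}.

\section{Setting and main theorems}\label{sec:setting}

\subsection{Dyadic blocks and paraproducts}
We equip $\T^3=(\R/2\pi\Z)^3$ with normalized measure. Let $P_N$, $N\in2^{\N_0}$, be Littlewood--Paley projectors with radial symbols $\chi_N\ge0$. We assume that $\chi_1$ is supported in $|n|\le2$, and $\chi_N$ in $N/2\le|n|\le2N$ for $N\ge2$. Fix $0<c_{\rm ap}\le1/16$, independently of the speeds, and put
\[
 f<g=g>f=\sum_{Q\le c_{\rm ap}N}P_Qf\,P_Ng,\qquad
 f\circ g=fg-(f<g)-(f>g).
\]
Let $\mathfrak p$ and $\mathfrak r$ be the bilinear symbols of $<$ and $\circ$. Both take values in $[0,1]$, and $\mathfrak r(n,m)\ne0$ implies $\la n\ra\sim\la m\ra$. With $C_0=4/c_{\rm ap}$,
\begin{equation}\label{eq:one}
 \mathfrak p(q,\ell)=\mathfrak r(q+\ell,-\ell)=1\qquad\text{if }|\ell|\ge C_0\la q\ra .
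\end{equation}
All time intervals $[0,T]$ have $0<T\le1$.

\subsection{Speeds, noise and mixed blocks}
Fix a finite ordered set of colors $\cC$, masses $m_a>0$, a real positive semidefinite matrix $(R_{ab})$, and $0\le\beta<1/20$. The speeds range over $\mathsf K=[c_-,c_+]^{\cC}$, where $0<c_-<c_+$. Cutoff and speeds together form a point of the compact space
\[
 \mathsf P=(\N\cup\{\infty\})\times\mathsf K,\qquad z=(\Lambda,c).
\]
Implicit constants never depend on $z$, and we often omit $z$ from the notation. Set
\[
 \omega_a(n)=(m_a^2+c_a^2|n|^2)^{1/2},\qquad
 K_a(t,n)=\frac{\sin(t\omega_a(n))}{\omega_a(n)},\qquad
 I_aF(t)=\int_0^tK_a(t-s,D)F(s)\dd s .
\]
We write $I$ for the componentwise action on vector-valued functions.

Let $W_a(n,\cdot)=\overline{W_a(-n,\cdot)}$ be jointly Gaussian Brownian motions with
\[
 \E[W_a(n,t)W_b(m,s)]=R_{ab}\one_{n+m=0}\min\{s,t\}.
\]
The noise $\xi_{a,\Lambda}$ has Fourier coefficients $\one_{|n|\le\Lambda}\la n\ra^\beta\partial_tW_a(n,t)$. Its stochastic convolution is defined, for all $z$ simultaneously, by
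\begin{equation}\label{eq:Psi}
 \wh\Psi_a(n,t)=\one_{|n|\le\Lambda}\la n\ra^\beta\int_0^t\cos\bigl((t-s)\omega_a(n)\bigr)W_a(n,s)\dd s .
\end{equation}
For each $c$, the integral equals $\int_0^tK_a(t-s,n)\dd W_a(n,s)$. For $\Lambda<\infty$ and $\tau=(i;j,k)$, let $T^\tau_z$ be the operator \eqref{eq:block}.

\subsection{Memory operators}
Let $\fS$ be the Banach space of real symbols $\sh(q;t_1,t_2)$, even in $q\in\Z^3$, with
\[
 \|\sh\|_{\fS}=\sup_q\la q\ra^{1/5}\|\sh(q)\|_2<\infty .
\]
Here $\|\cdot\|_2$ is the norm of $L^2([0,1]^2)$. Define
\[
 \wh{\Op(\sh)w}(q,t)=\int_0^t\Bigl(\int_0^s\sh(q;t-s,t_2)\dd t_2\Bigr)\wh w(q,s)\dd s .
\]
By the Cauchy--Schwarz inequality, for every $\sigma\in\R$,
\begin{equation}\label{eq:Op}
 \|\Op(\sh)w\|_{C_TH^{\sigma+1/5}}\le\|\sh\|_{\fS}\|w\|_{L^2_TH^\sigma}.
\end{equation}
Continuity in time follows by approximating each $\sh(q)$ by continuous functions and using dominated convergence in $q$. We use the same notation for matrix-valued symbols.

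Put $\sinc x=\sin x/x$, so that $\cM_\rho=\sinc(\rho|D|)$, and
\[
 \Sigma_\Lambda(\lambda)=\int_0^\Lambda\rho^{2\beta-1}\sin(\lambda\rho)\dd\rho .
\]
Then $\Sigma_\Lambda(0)=0$. For $\lambda\ne0$ we have $\Sigma_\infty(\lambda)=\gamma_\beta\sgn(\lambda)|\lambda|^{-2\beta}$, where $\gamma_0=\pi/2$ and $\gamma_\beta=\Gamma(2\beta)\sin(\pi\beta)$ for $\beta>0$. Moreover,
\begin{equation}\label{eq:Sigma}
 |\Sigma_\Lambda(\lambda)|\lesssim\min\{\Lambda^{2\beta},|\lambda|^{-2\beta}\}.
\end{equation}
The singular part of the mixed block will be $A^\tau_z=\Op(\sa^\tau_z)$, where
\begin{equation}\label{eq:a}
 \sa^{i;j,k}_z(q;t_1,t_2)=\frac{\pi R_{jk}}{c_ic_jc_k}\,\sinc(c_it_1|q|)\,
 \Sigma_\Lambda\bigl((c_i-c_k)t_1+(c_j-c_k)t_2\bigr).
\end{equation}
This symbol belongs to $\fS$ by Lemma~\ref{lem:model} below.

\subsection{Quadratic systems}
Fix real coefficients $G^a_{jk}=G^a_{kj}$. For a matrix-valued $\sh\in\fS$, consider
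\begin{equation}\label{eq:system}
 (\partial_t^2-c_a^2\Delta+m_a^2)u_a
 =\sum_{j,k}G^a_{jk}\bigl(u_ju_k-\E[\Psi_j\Psi_k]\bigr)+(\Op(\sh)u)_a+\xi_{a,\Lambda},
\end{equation}
with real data $(u,\partial_tu)(0)=(\phi_0,\phi_1)\in H^{3/5}\times H^{-2/5}$. Let
\[
 \cX_T=C_TH^{2/5}\cap L^5_TL^{10/3},\qquad \cY_T=C_TH^{3/5}\subset\cX_T .
\]
For $\Lambda<\infty$, a solution is a mild solution in $\cX_T$. For $\Lambda=\infty$, it is a paracontrolled solution in the sense of \eqref{eq:fixed} below. In both cases it is unique, and we denote it by $u^\sh_z$. The system without memory has solution $u_z=u^0_z$. We associate with it the matrix symbol
\begin{equation}\label{eq:ba}
 (\ba_z)_{ab}=4\sum_{i,j,k}G^a_{ik}G^i_{bj}\,\sa_z^{i;j,k}.
\end{equation}
If the noises are independent, so that $R=\operatorname{diag}(\nu_a)$, we also define for $i<j$ the \emph{jump matrix}
\begin{equation}\label{eq:J}
 J^{ij}_{ab}=G^a_{ij}\bigl(\nu_jG^i_{bj}-\nu_iG^j_{bi}\bigr).
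\end{equation}

\subsection{Main theorems}
Each theorem holds on an event of probability one that does not depend on the speeds, the cutoff, the memory symbol or the data.

\begin{theorem}[Singular part of the mixed block]\label{thm:op}
Let $0\le\beta<1/20$, $\sigma>2\beta$ and $\tau=(i;j,k)$. For every $c\in\mathsf K$, the limit $T^\tau_{\infty,c}=\lim_{\Lambda\to\infty}T^\tau_{\Lambda,c}$ exists in $\cL(L^2_TH^\sigma,C_TH^{-\sigma})$. In this operator norm,
\[
 z\longmapsto T^\tau_z-A^\tau_z\quad\text{is continuous on }\mathsf P .
\]
The map $c\mapsto T^\tau_{\infty,c}$ is discontinuous at an interior point $c^*$ of $\mathsf K$ if and only if $R_{jk}\ne0$, $c^*_i=c^*_j=c^*_k$, and the labels $i,j,k$ are not all the same.
\end{theorem}

\begin{theorem}[Singular part of the system]\label{thm:system}
Let $0\le\beta<1/20$. For all data and every $\varrho>0$ there is a random $T>0$ such that
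\[
 (z,\sg)\longmapsto u_z^{\,\sg-\ba_z}\in C_TH^{-3/5}
\]
is well defined and continuous on $\mathsf P\times\{\|\sg\|_\fS\le\varrho\}$. In particular, for fixed $c$ and $\sh$, we have $u^\sh_{\Lambda,c}\to u^\sh_{\infty,c}$ on a time interval that may depend on $c$ and $\sh$.
\end{theorem}

\begin{theorem}[White noise: the jump]\label{thm:jump}
Let $\beta=0$ and $R=\operatorname{diag}(\nu_a)$ with all $\nu_a>0$. For all data there is a random $T>0$ such that $u_z$ exists on $[0,T]$ for every $z\in\mathsf P$, and the following assertions hold at each interior point $c^*$ of $\mathsf K$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item \textup{Joint limits.} Let $z_n=(\Lambda_n,c^n)\to(\infty,c^*)$, where $\Lambda_n=\infty$ is allowed and $\infty\cdot0=0$. Suppose that $\Lambda_n(c^n_i-c^n_j)\to\kappa_{ij}\in[-\infty,\infty]$ whenever $c^*_i=c^*_j$. Then $u_{z_n}\to u^{\sh_\kappa}_{\infty,c^*}$ in $C_TH^{-3/5}$, where
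\begin{equation}\label{eq:hk}
 \sh_\kappa(q;t_1,t_2)=\sum_{i<j:\ c_i^*=c_j^*}\frac{4\pi}{(c^*_i)^3}\,
 \Si(\kappa_{ij}t_1)\sinc(c^*_it_1|q|)\,J^{ij}.
\end{equation}
\item \textup{Distinctness.} Two such limits with $\sh_\kappa\ne\sh_{\kappa'}$ do not agree on any interval $[0,T']$, $0<T'\le T$.
\item \textup{Continuity criterion.} The map $c\mapsto u_{\infty,c}\in C_TH^{-3/5}$ is continuous at $c^*$ if and only if $J^{ij}=0$ for all $i<j$ with $c^*_i=c^*_j$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Rougher noise: norm inflation]\label{thm:inflation}
Let $0<\beta<1/20$ and $R=\operatorname{diag}(\nu_a)$. Let $c^*\in\mathsf K$ have exactly one pair $i<j$ with $c^*_i=c^*_j$, and let $c^n\to c^*$ with $c^n_i\ne c^n_j$. Suppose that $J^{ij}\wh\phi_0(q)\ne0$ for some $q\in\Z^3$. Then there are times $t_n\to0$ such that $u_{\infty,c^n}$ exists on $[0,t_n]$ and
\[
 |\wh u_{\infty,c^n}(q,t_n)|\longrightarrow\infty .
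\]
With the nonlocal counterterm $\sh_n=\ba_{\infty,c^*}-\ba_{\infty,c^n}$, on the other hand, $u^{\sh_n}_{\infty,c^n}\to u_{\infty,c^*}$ in $C_TH^{-3/5}$ for some random $T>0$.
\end{theorem}

\begin{remark}[Examples]
For \eqref{eq:cross}, both components of $J^{12}u$ equal $(u_1-u_2)/4$. This gives \eqref{eq:intro-jump} and \eqref{eq:intro-cross}. If the nonlinearity is the gradient of a cubic form, then $G$ is symmetric in all three indices and $J^{ij}_{ab}=(\nu_j-\nu_i)G^a_{ij}G^b_{ij}$. A Hamiltonian system containing the product $u_iu_j$ therefore has $J^{ij}\ne0$ exactly when the two noises have different strengths.
\end{remark}

\section{Proof of the operator theorem}\label{sec:operator}

\subsection{Three preliminary estimates}
We estimate the diagonal in mean square with respect to the time lags. This requires no lower bound on any phase.

\begin{lemma}[Mean-square bound]\label{lem:ms}
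For every finite complex measure $\mu$ on $\R$,
\[
 \int_0^1\Bigl|\int e^{\ii ty}\dd\mu(y)\Bigr|^2\dd t\lesssim|\mu|(\R)\sup_{y}|\mu|([y-1,y+1]).
\]
\end{lemma}

\begin{proof}
Majorize $\one_{[0,1]}$ by a nonnegative Schwartz function whose Fourier transform is supported in $[-1,1]$, and expand the square.
\end{proof}

For equal speeds the next count is standard; compare \cite{GKO,Br}. We include the proof to show that it is uniform in the speeds.

\begin{lemma}[Uniform phase count]\label{lem:count}
Let $N_1,N_2$ be dyadic, with minimum $N_-$ and maximum $N_+$. For all $n\in\Z^3$, $y\in\R$, colors $a,b$ and either sign,
\[
 \#\bigl\{\ell:\la\ell\ra<2N_1,\ \la n+\ell\ra<2N_2,\ |\omega_a(\ell)\pm\omega_b(n+\ell)-y|\le1\bigr\}
 \lesssim N_-^2N_+\la n\ra^{-1}.
\]
\end{lemma}

\begin{proof}
For $n=0$ the count is $O(N_-^3)$. Let $n\ne0$, and put $r_1=|\zeta|$ and $r_2=|n+\zeta|$ for $\zeta\in\R^3$. Since $\omega_a(\ell)=c_a|\ell|+O(1)$, the unit cubes centered at the counted points lie in the region
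\[
 r_1\le3N_1,\qquad r_2\le3N_2,\qquad |c_ar_1\pm c_br_2-y|\le C .
\]
After integration over rotations about $n$, Lebesgue measure becomes $2\pi|n|^{-1}r_1r_2\dd r_1\dd r_2$ on a subset of the quadrant. Fixing either radius confines the other to an interval of length $O(1)$. The volume is therefore $O(|n|^{-1}N_1N_2N_-)$.
\end{proof}

\begin{lemma}[Nondegenerate model symbols]\label{lem:model}
The symbol $\sinc(vt_1|q|)\Sigma_\Lambda(\alpha_1t_1+\alpha_2t_2)$ is a continuous $\fS$-valued function of $v>0$, $\Lambda\in\N\cup\{\infty\}$ and $\alpha\in\R^2\setminus\{0\}$.
\end{lemma}

\begin{proof}
Take a convergent sequence of parameters. The second factor converges almost everywhere. By \eqref{eq:Sigma} it is bounded in $L^{10}([0,1]^2)$, because $20\beta<1$. Hence the symbols converge in $L^2$ for each $q$. The first factor has $L^{5/2}$ norm $O(\la q\ra^{-2/5})$, so the $L^2$ norms are $O(\la q\ra^{-2/5})$ by H\"older's inequality. This controls the large $q$ in the norm of $\fS$.
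\end{proof}

If $c_i=c_j=c_k$, then $\sa^\tau_{\Lambda,c}=0$ for all $\Lambda$. Together with the lemma, this gives
\begin{equation}\label{eq:a-fixed}
 \sa^\tau_{\Lambda,c}\longrightarrow\sa^\tau_{\infty,c}\quad\text{in }\fS\quad\text{for every fixed }c\in\mathsf K .
\end{equation}

\subsection{The deterministic diagonal}
For $s\le t$, It\^o's isometry gives
\begin{equation}\label{eq:cov}
 \E[\wh\Psi_j(\ell,s)\wh\Psi_k(r,t)]
 =\one_{\ell+r=0}\one_{|\ell|\le\Lambda}R_{jk}\la\ell\ra^{2\beta}
 \int_0^sK_j(t_2,\ell)K_k(t-s+t_2,\ell)\dd t_2 .
\end{equation}
The contractions that we meet are therefore of the form $\Op(\sd^\tau_z)$, with
\begin{equation}\label{eq:d}
 \sd^\tau_z(q;t_1,t_2)=R_{jk}\sum_{|\ell|\le\Lambda}\mathfrak m(q,\ell)\la\ell\ra^{2\beta}
 K_i(t_1,q+\ell)K_j(t_2,\ell)K_k(t_1+t_2,\ell).
\end{equation}
Here $\mathfrak m(q,\ell)$ is either $\mathfrak p(q,\ell)\mathfrak r(q+\ell,-\ell)$ or $\mathfrak r(q+\ell,-\ell)$.

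\begin{proposition}[Loop asymptotics]\label{prop:loop}
For either choice of $\mathfrak m$, the map $z\mapsto\sd^\tau_z-\sa^\tau_z$ extends from finite $\Lambda$ to a continuous map $\mathsf P\to\fS$.
\end{proposition}

\begin{proof}
We may divide out the factor $R_{jk}$. We suppress $\tau$ and $c$, and allow real cutoffs. For $\iota\in\{\pm1\}^2$ let
\[
 \lambda_\iota=(c_i+\iota_2c_k)t_1+(\iota_1c_j+\iota_2c_k)t_2,\qquad
 \se_\Lambda=-\frac{\pi}{c_ic_jc_k}\sinc(c_it_1|q|)\sum_\iota\iota_1\iota_2\Sigma_\Lambda(\lambda_\iota).
\]
The term $\iota=(1,-1)$ is $\sa_\Lambda$. In each of the other three terms, one coefficient of $\lambda_\iota$ has modulus at least $2c_-$. By Lemma~\ref{lem:model}, $\se-\sa$ is continuous on $\mathsf P$. It remains to treat $\sd-\se$. Put $L_q=C_0\la q\ra^3$.

\smallskip\noindent\emph{Low loop frequencies.}
Let $\Lambda\le L_q$. Restrict \eqref{eq:d} to $\la\ell\ra\in[N_1,2N_1)$ and $\la q+\ell\ra\in[N_2,2N_2)$, and expand the sines into exponentials. There are $O(N_-^3)$ terms, each of size $O(N_1^{2\beta-2}N_2^{-1})$. For fixed $t_2$, their frequencies in $t_1$ are $\pm\omega_i(q+\ell)\pm\omega_k(\ell)$. By Lemmas~\ref{lem:ms} and~\ref{lem:count}, the $L^2$ norm of the block is at most a constant times
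\[
 N_1^{2\beta-2}N_2^{-1}\bigl(N_-^5N_+\la q\ra^{-1}\bigr)^{1/2}\le N_1^{2\beta}\la q\ra^{-1/2}.
\]
There are $O(\log^2(2+|q|))$ blocks. Also $\|\se_\Lambda(q)\|_2\lesssim L_q^{2\beta}\la q\ra^{-1/2}$ by \eqref{eq:Sigma}. Thus
\begin{equation}\label{eq:low}
 \|(\sd_\Lambda-\se_\Lambda)(q)\|_2\lesssim\la q\ra^{6\beta-1/2}\log^2(2+|q|).
\end{equation}

\smallskip\noindent\emph{High loop frequencies.}
Let $L_q\le N\le N'\le2N$ and $U=\{\zeta\in\R^3:N<|\zeta|\le N'\}$. We claim that
\begin{equation}\label{eq:high}
 \|(\sd_{N'}-\se_{N'})(q)-(\sd_N-\se_N)(q)\|_2\lesssim N^{2\beta}\bigl(\la q\ra/N\bigr)^{1/3}.
\end{equation}
For $\ell\in U$ we have $\mathfrak m=1$ by \eqref{eq:one}, and
\[
 \omega_i(q+\ell)=c_i|\ell|+c_i\,q\cdot\ell/|\ell|+O(\la q\ra^2/N),\qquad
 \omega_a(\ell)=c_a|\ell|+O(1/N).
\]
We use the identity $\sin x\sin y_1\sin y_2=-\frac14\sum_\iota\iota_1\iota_2\sin(x+\iota_1y_1+\iota_2y_2)$. It gives, uniformly in $t_1,t_2$,
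\begin{equation}\label{eq:taylor}
 \sd_{N'}-\sd_N=-\frac1{4c_ic_jc_k}\sum_\iota\iota_1\iota_2\operatorname{Im}\sum_{\ell\in U\cap\Z^3}F_\iota(\ell)
 +O(N^{2\beta-1}\la q\ra^2),
\end{equation}
where
\[
 F_\iota(\zeta)=|\zeta|^{2\beta-3}\exp\bigl(\ii\lambda_\iota|\zeta|+\ii c_it_1\,q\cdot\zeta/|\zeta|\bigr).
\]
The error in \eqref{eq:taylor} is bounded by the right side of \eqref{eq:high}, since $N\ge\la q\ra^3$. In polar coordinates,
\[
 \operatorname{Im}\int_UF_\iota\dd\zeta=4\pi\sinc(c_it_1|q|)\bigl(\Sigma_{N'}(\lambda_\iota)-\Sigma_N(\lambda_\iota)\bigr).
\]
Replacing the lattice sums in \eqref{eq:taylor} by integrals thus produces exactly $\se_{N'}-\se_N$.

Let $\mathcal E_\iota$ be the difference between the sum and the integral of $F_\iota$. Let $\delta$ be the larger modulus of the two coefficients of $\lambda_\iota$. We estimate $\mathcal E_\iota$ in two ways. First, $|\nabla F_\iota|\lesssim N^{2\beta-3}(\delta+\la q\ra/N)$ near $U$, and $O(N^2)$ unit lattice cubes meet $\partial U$. Hence
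\[
 |\mathcal E_\iota|\lesssim N^{2\beta}\bigl(\delta+\la q\ra/N\bigr).
\]
Second, suppose that $\delta>0$, and consider the time variable whose coefficient has modulus $\delta$. In this variable $F_\iota(\zeta)$ has frequency $\pm\delta|\zeta|+O(\la q\ra)$. An interval of frequencies of length two confines $|\zeta|$ to an interval of length $O(\la q\ra/\delta)$. Since $\la q\ra/\delta\gtrsim1$, the corresponding part of $U$ has volume and number of lattice points $O(N^2\la q\ra/\delta)$. Lemma~\ref{lem:ms}, applied to the sum and to the integral separately, gives
\[
 \|\mathcal E_\iota\|_2\lesssim N^{2\beta}\bigl(\la q\ra/(\delta N)\bigr)^{1/2}.
\]
As $\min\{\delta,(x/\delta)^{1/2}\}\le x^{1/3}$, the two bounds prove \eqref{eq:high}.

\smallskip\noindent\emph{Conclusion.}
Since $2\beta<1/3$, the bounds \eqref{eq:high} are summable over $N\in2^{\N_0}L_q$, with sum $O(\la q\ra^{6\beta-2/3})$. Hence \eqref{eq:low} holds for all finite $\Lambda$. Moreover, for each $q$, $(\sd_\Lambda-\se_\Lambda)(q)$ converges in $L^2$ as $\Lambda\to\infty$, uniformly in $c$. At finite $\Lambda$ it is continuous in $c$. Finally $6\beta-1/2<-1/5$, so the large $q$ are uniformly negligible in $\fS$.
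\end{proof}

\subsection{The centered part}
By the Borel--Cantelli lemma,
\[
 \cW=1+\sup_{a,\ n,\ t\le1}\la n\ra^{-1}|W_a(n,t)|
\]
is almost surely finite. From now on, implicit constants in pathwise estimates may be random.

\begin{lemma}[Uniformity in parameters]\label{lem:net}
For each dyadic $N$, consider at most $CN^C$ random fields on a fixed compact subset of a Euclidean space. Suppose that their values are Wiener integrals of order at most three with $L^2(\Omega)$ norm at most $CN^\gamma$. Suppose also that they are Lipschitz with constant $CN^C\cW^3$. Then, almost surely, the largest modulus attained by these fields is $O(N^{\gamma+\eps})$ for every $\eps>0$.
\end{lemma}

\begin{proof}
Take a net of mesh $N^{-C-|\gamma|}$, which has polynomially many points. By hypercontractivity \cite{J}, a given value exceeds $N^{\gamma+\eps}$ in modulus with probability $O_p(N^{-p\eps})$ for every $p$. A union bound and the Borel--Cantelli lemma control the values on the net. The Lipschitz bound controls the others.
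\end{proof}

We apply the lemma to expressions of degree at most three in the coefficients \eqref{eq:Psi} with frequencies $O(N)$. The continuous parameters are the speeds, the times and the position. The discrete parameters are the Fourier labels and the cutoff. Such an expression does not depend on $\Lambda$ once $\Lambda\ge CN$, and its Lipschitz bound follows directly from \eqref{eq:Psi}. In particular it is continuous on $\mathsf P$, and only its variance needs to be checked.

First, $\E|P_N\Psi_a(t,x)|^2\lesssim tN^{1+2\beta}$. Apply the lemma to $(t+N^{-10})^{-1/2}P_N\Psi_a(t,x)$. For $t\le N^{-10}$, use instead the bound $|P_N\Psi_a|\lesssim tN^{4+\beta}\cW\le t^{1/2}\cW$ from \eqref{eq:Psi}. We obtain
\begin{equation}\label{eq:Psi-bound}
 \|P_N\Psi_a(t)\|_{L^\infty}\lesssim t^{1/2}N^{1/2+\beta+\eps}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:op}]
We may assume $\sigma\le1$. At finite cutoff,
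\[
 T^\tau_zw(t)=\sum_N\int_0^tT_N(t,s)w(s)\dd s,\qquad
 T_N(t,s)f=\sum_{Q\le c_{\rm ap}N}\bigl(K_i(t-s,D)(P_Qf\,P_N\Psi_j(s))\bigr)\circ\Psi_k(t).
\]
Put $B_N=T_N-\E T_N$. By \eqref{eq:cov}, the expectations add up to $\Op(\sd^\tau_z)$, with the first choice of $\mathfrak m$.

The centered estimate of \cite{Z} holds in the same range $\sigma>2\beta$ at fixed speeds. We need it for all speeds simultaneously, and we derive it by an elementary argument in the spirit of \cite{GKO}. In $T_N$, both stochastic frequencies and the frequency of $K_i$ are comparable to $N$. By \eqref{eq:Psi-bound}, $T_N(t,s)$ has norm $O(N^{2\beta+\eps})$ on $L^2$. Its expectation is a Fourier multiplier of size $O(N^{2\beta})$.

The $(n,q)$ entry of $B_N(t,s)$ is a sum of $O(N^3)$ terms $\wick{\wh\Psi_j(\ell,s)\wh\Psi_k(r,t)}$ with $\ell+r=n-q$ and coefficients $O(N^{-1})$. Terms with different sets $\{\ell,r\}$ are orthogonal, so the variance is $O(N^{4\beta-3})$. By Lemma~\ref{lem:net}, all entries are $O(N^{2\beta-3/2+\eps})$. Combining the resulting Hilbert--Schmidt bound with the preceding operator bound gives
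\[
 \|P_MB_N(t,s)P_Q\|_{L^2\to L^2}\lesssim N^{2\beta+\eps}\min\{1,(MQ/N)^{3/2}\}
 \le N^{2\beta-\sigma+\eps}(MQ)^\sigma .
\]
Only $M,Q\lesssim N$ occur. Therefore $\|B_N(t,s)\|_{H^\sigma\to H^{-\sigma}}\lesssim N^{2\beta-\sigma+2\eps}$, uniformly in $z,t,s$. The centered series converges uniformly on $\mathsf P$, and its sum $B_z$ is continuous there.

At finite cutoff, $T^\tau_z-A^\tau_z=B_z+\Op(\sd^\tau_z-\sa^\tau_z)$. Proposition~\ref{prop:loop} and \eqref{eq:Op} extend the right side continuously to $\mathsf P$. By \eqref{eq:a-fixed}, the limit $T^\tau_{\infty,c}$ exists and the extension equals $T^\tau_{\infty,c}-A^\tau_{\infty,c}$.

It remains to locate the discontinuities of $c\mapsto A^\tau_{\infty,c}$. This map vanishes identically if $R_{jk}=0$ or $i=j=k$. By Lemma~\ref{lem:model} it is continuous wherever the three speeds are not all equal. In the remaining case $A^\tau_{\infty,c^*}=0$. Increase $c_i^*$ by $\delta>0$ if $i\ne k$, and increase $c_j^*$ by $\delta$ otherwise. The argument of $\Sigma_\infty$ in \eqref{eq:a} becomes $\delta t_1$, $\delta(t_1+t_2)$ or $\delta t_2$. Testing on $w\equiv1$ shows that the norm of $A^\tau_{\infty,c}$ is at least a positive constant times $\delta^{-2\beta}$.
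\end{proof}

\section{Proofs for quadratic systems}\label{sec:system}

\subsection{The remaining stochastic objects}
At finite cutoff, put
\[
 V^{i;b,j}=I_i(\wick{\Psi_b\Psi_j}),\qquad
 Z^{i;b,j,k}=V^{i;b,j}\circ\Psi_k-A^{i;j,k}_z\Psi_b-A^{i;b,k}_z\Psi_j .
\]

\begin{lemma}[Continuous enhanced data]\label{lem:data}
Almost surely, the following functions of $z$ extend continuously to $\mathsf P$:
\[
 \Psi_a\in C_TB^{-11/20}_{\infty,\infty},\qquad
 V^{i;b,j}\in C_T(H^{2/5}\cap L^\infty),\qquad
 Z^{i;b,j,k}\in C_TH^{-2/5}.
\]
The same holds for each Fourier coefficient of $\wick{\Psi_b\Psi_j}$, in $C([0,T])$. Moreover $\|\Psi\|_{C_TH^{-3/5}}\lesssim T^{1/2}$.
\end{lemma}

\begin{proof}
The claims about $\Psi$ follow from \eqref{eq:Psi-bound}. Let $\mathcal D_N$ be the set of pairs $(\ell,r)$ with $\max\{\la\ell\ra,\la r\ra\}\in[N,2N)$. We decompose $\wick{\Psi_b\Psi_j}$ according to these sets of frequencies. Each Fourier coefficient of the $N$-th piece has variance $O(N^{4\beta-1})$, so Lemma~\ref{lem:net} proves the claim about the Wick product.

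\smallskip\noindent\emph{The quadratic term.}
The pair $(\ell,r)$ contributes to $V^{i;b,j}$ a double Wiener integral with kernel
\[
 \la\ell\ra^\beta\la r\ra^\beta\int_{\max\{s_1,s_2\}}^tK_i(t-s,\ell+r)K_b(s-s_1,\ell)K_j(s-s_2,r)\dd s,
 \qquad s_1,s_2\le t .
\]
Expanding the sines bounds this kernel by a constant times
\[
 \mathsf v(\ell,r)=\la\ell+r\ra^{-1}\la\ell\ra^{\beta-1}\la r\ra^{\beta-1}
 \sum_{\pm,\pm}\bigl\la\omega_i(\ell+r)\pm\omega_b(\ell)\pm\omega_j(r)\bigr\ra^{-1}.
\]
Fix $n=\ell+r$ and the dyadic sizes $N_1,N_2$ of $\ell,r$, with maximum $N$. Apply Lemma~\ref{lem:count} to each unit interval of values of the phase. The sum of $\mathsf v^2$ over these pairs is at most a constant times
\[
 \la n\ra^{-2}(N_1N_2)^{2\beta-2}N_-^2N\la n\ra^{-1}\le\la n\ra^{-3}N^{4\beta-1}.
\]
Summing over $|n|\lesssim N$ and over the smaller scale gives
\begin{equation}\label{eq:v}
 \sum_{(\ell,r)\in\mathcal D_N}\mathsf v(\ell,r)^2\lesssim N^{4\beta-1}\log^2(2N).
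\end{equation}
By Lemma~\ref{lem:net}, the $N$-th piece of $V^{i;b,j}$ is uniformly $O(N^{2\beta-1/2+\eps})$. Its frequencies are $O(N)$, so its norm in $H^{2/5}\cap L^\infty$ is $O(N^{2\beta-1/10+\eps})$. This is summable.

\smallskip\noindent\emph{The cubic term.}
By Wick's formula and \eqref{eq:cov}, $Z^{i;b,j,k}$ is the sum of a third chaos and
\[
 \Op(\sd^{i;j,k}_z-\sa^{i;j,k}_z)\Psi_b+\Op(\sd^{i;b,k}_z-\sa^{i;b,k}_z)\Psi_j ,
\]
with the second choice of $\mathfrak m$. These two terms extend continuously in $C_TH^{-2/5}$, by Proposition~\ref{prop:loop} and \eqref{eq:Op}.

In the third chaos let $p$ be the frequency of $\Psi_k$, and let $n=\ell+r+p$. For $(\ell,r)\in\mathcal D_N$, resonance gives $\la n\ra\lesssim\la p\ra\sim\la\ell+r\ra\lesssim N$. The $n$-th Fourier coefficient of the $N$-th piece therefore has variance at most $C\la n\ra^{2\beta-2}$ times the sum in \eqref{eq:v}. Apply Lemma~\ref{lem:net} to this coefficient multiplied by $\la n\ra^{1-\beta}$. The $H^{-2/5}$ norm of the piece is then at most a constant times
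\[
 N^{2\beta-1/2+\eps}\Bigl(\sum_{|n|\lesssim N}\la n\ra^{2\beta-14/5}\Bigr)^{1/2}\lesssim N^{3\beta-2/5+\eps},
\]
which is summable.
\end{proof}

\subsection{The fixed point}
Following \cite{GKO}, write
\[
 u=\Psi+w,\qquad w=V+X+Y,\qquad V_i=\sum_{b,j}G^i_{bj}V^{i;b,j}.
\]
Let $u^{\rm lin}$ be the free evolution of the data, and put $\sg=\ba_z+\sh$. The paracontrolled system for $(X,Y)\in\cX_T\times\cY_T$ is
\begin{equation}\label{eq:fixed}
 X_i=2\sum_{b,j}G^i_{bj}I_i(w_b<\Psi_j),\qquad
 Y=u^{\rm lin}+I\cN+I\Op(\sg)(\Psi+w),
\end{equation}
where
\begin{align*}
 \cN_a={}&\sum_{i,k}G^a_{ik}\bigl(w_iw_k+2(w_i>\Psi_k)+2Y_i\circ\Psi_k\bigr)\\
 &+\sum_{i,k,b,j}G^a_{ik}G^i_{bj}\bigl(2Z^{i;b,j,k}+4(T_z^{i;j,k}-A_z^{i;j,k})w_b\bigr).
\end{align*}
By Lemma~\ref{lem:data} and Theorem~\ref{thm:op} with $\sigma=2/5$, this makes sense for every $z\in\mathsf P$. At finite cutoff, the first equation in \eqref{eq:fixed} and the symmetry of $G^i_{bj}$ show that
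\[
 2\sum_{i,k}G^a_{ik}(V_i+X_i)\circ\Psi_k
\]
equals the second line of $\cN_a$ plus $(\Op(\ba_z)(\Psi+w))_a$. A solution of \eqref{eq:fixed} thus gives a mild solution of \eqref{eq:system}. The cubic term supplies the memory acting on $\Psi$, and the mixed block supplies the memory acting on $w$. This is why the correction depends on $u$ alone.

\begin{proof}[Proof of Theorem~\ref{thm:system}]
We use the Strichartz estimate
\[
 \|e^{\pm\ii t\la D\ra}f\|_{L^5([0,c_+];L^{10/3}(\T^3))}\lesssim\|f\|_{H^{2/5}};
\]
see \cite[Lemma~2.4]{GKO}. The multiplier $\omega_a(D)-c_a\la D\ra$ is uniformly bounded. Expanding its exponential in a power series and rescaling time gives the same estimate for $e^{\pm\ii t\omega_a(D)}$ on $[0,1]$. By the energy estimate and Minkowski's inequality, the maps
\[
 I:L^1_TH^{-3/5}\to\cX_T,\qquad I:L^1_TH^{-2/5}\to\cY_T
\]
are bounded uniformly in $c$ and $T$. They are strongly continuous in $c$, by density of functions with finitely many spatial modes. Likewise $u^{\rm lin}\in\cY_T$ is continuous in $c$.

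For $\psi$ in the unit ball of $B^{-11/20}_{\infty,\infty}$, the paraproduct estimates \cite{BCD} give
\[
 \|f<\psi\|_{H^{-3/5}}+\|f>\psi\|_{H^{-2/5}}\lesssim\|f\|_{H^{2/5}},\qquad
 \|f\circ\psi\|_{L^2}\lesssim\|f\|_{H^{3/5}}.
\]
Also $L^{5/3}\subset H^{-2/5}$. Consequently,
\begin{equation}\label{eq:est}
\begin{aligned}
 \|I_i(w_b<\Psi_j)\|_{\cX_T}&\lesssim T\|w\|_{C_TH^{2/5}},\\
 \|\cN\|_{L^1_TH^{-2/5}}&\lesssim T^{3/5}\|w\|^2_{L^5_TL^{10/3}}+T\bigl(1+\|w\|_{C_TH^{2/5}}+\|Y\|_{\cY_T}\bigr).
\end{aligned}
\end{equation}
By \eqref{eq:Op}, the term $\Op(\sg)(\Psi+w)$ has norm $O(T\varrho(1+\|w\|_{C_TH^{2/5}}))$ in $L^1_TH^{-2/5}$. Every term is constant, linear or bilinear in $(X,Y)$, so the corresponding difference estimates also hold. The constants are uniform because $\mathsf P$ is compact.

For small $T$, \eqref{eq:fixed} therefore defines a contraction of one ball in $\cX_T\times\cY_T$, uniformly in $(z,\sg)$. At each fixed $(X,Y)$ this map is continuous in $(z,\sg)$. Hence so is its fixed point. The last assertion of the theorem follows from \eqref{eq:a-fixed}.

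All operators in \eqref{eq:fixed} are causal. If two solutions agree up to time $t_0$, the difference estimates on $[0,t_0+\eta]$ carry the factor $\eta^{3/5}$, so the solutions agree slightly longer. This proves uniqueness on any interval of existence. The same argument gives uniqueness in $\cX_T$ for \eqref{eq:system} at finite cutoff.
\end{proof}

\begin{remark}[Smoother noise]
For $\beta<0$, the continuity assertions on $\mathsf P$ in Theorems~\ref{thm:op} and~\ref{thm:system} hold with $\sa^\tau_z$ replaced by zero and any $\sigma>0$. Indeed, the part $|\ell|>L\ge2\la q\ra$ of \eqref{eq:d} is $O(L^{2\beta})$ by absolute summation. With $L=2\la q\ra^{1+1/|\beta|}$, the proof of \eqref{eq:low} bounds the remaining part by $C\la q\ra^{-1/2}\log^2(2+|q|)$. Thus $\sd^\tau_z$ itself extends continuously to $\mathsf P$. All stochastic upper bounds hold with $\beta$ replaced by zero.
\end{remark}

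\subsection{The jump for white noise}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Only the triples $(i;j,j)$ contribute to \eqref{eq:ba}, and
\[
 \sa^{i;j,j}_z=\frac{\pi\nu_j}{c_ic_j^2}\sinc(c_it_1|q|)\Si\bigl(\Lambda(c_i-c_j)t_1\bigr).
\]
Thus $\|\ba_z(q)\|_2\lesssim\la q\ra^{-1/2}$ uniformly on $\mathsf P$. Theorem~\ref{thm:system} with $\varrho>\sup_z\|\ba_z\|_\fS$ gives a common existence time.

\smallskip\noindent\emph{Joint limits.}
Dominated convergence for each $q$, together with this decay in $q$, shows that $\ba_{z_n}\to\ba_{\infty,c^*}+\sh_\kappa$ in $\fS$. The pairs with $c^*_i\ne c^*_j$ give the first term. For the other pairs, the terms $(i;j,j)$ and $(j;i,i)$ combine into \eqref{eq:hk}, because $\Si$ is odd. Now apply Theorem~\ref{thm:system} to $(z_n,\ba_{z_n})$.

\smallskip\noindent\emph{Distinctness.}
Almost surely, for every $q$ and every interval with dyadic rational endpoints, the quadratic covariation of $\operatorname{Re}W(q,\cdot)$ along dyadic partitions is a positive multiple of $R$. Since $R$ is positive definite, on this event $e\cdot W(q,\cdot)$ has infinite variation on every interval, for all $e\in\R^{\cC}\setminus\{0\}$.

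Suppose that the two limits equal the same function $u$ on $[0,T']$. They have the same $w$, hence the same $X$ by \eqref{eq:fixed}, and hence the same $Y$. Subtracting the two equations for $Y$ gives $\Op(\sh_\kappa-\sh_{\kappa'})u=0$ on $[0,T']$. Choose $q$ and a row $h(t_1)$ of $(\sh_\kappa-\sh_{\kappa'})(q)$ that is not zero. By \eqref{eq:hk}, $h$ extends from $(0,1]$ to an entire function, and
\[
 \int_0^th(t-s)\cdot s\,\wh u(q,s)\dd s=0,\qquad 0\le t\le T'.
\]
Let $e=h^{(p)}(0)$, $p\ge0$, be the first nonzero derivative of $h$ at zero. Differentiating $p+1$ times gives
\[
 t\,e\cdot\wh u(q,t)=-\int_0^th^{(p+1)}(t-s)\cdot s\,\wh u(q,s)\dd s .
\]
By \eqref{eq:Psi}, Lemma~\ref{lem:data} and \eqref{eq:fixed}, $\wh u(q,\cdot)$ is $C^1$, and $\partial_t\wh u(q,\cdot)-W(q,\cdot)$ is absolutely continuous. The right side above is therefore $C^2$. Hence $e\cdot\wh u(q,\cdot)$ is $C^2$ on $[T'/2,T']$, and $e\cdot W(q,\cdot)$ has finite variation there. This is a contradiction.

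\smallskip\noindent\emph{Continuity criterion.}
Every sequence $c^n\to c^*$ has a subsequence along which all signs of $c^n_i-c^n_j$ are constant. If the relevant matrices $J^{ij}$ vanish, part (i) with $\Lambda_n=\infty$ gives convergence to $u_{\infty,c^*}$ along that subsequence. This proves continuity.

Conversely, let $c^*_i=c^*_j=v$ and $J^{ij}\ne0$. Choose a bijection $r:\cC\to\{1,\dots,|\cC|\}$ with $r_i=r_j+1$, and let $r'$ be obtained by exchanging these two values. The sequences $c^*+r/n$ and $c^*+r'/n$ order all other pairs in the same way. Their memory symbols differ by $4\pi^2v^{-3}\sinc(vt_1|q|)J^{ij}\ne0$. By (ii), the two limits are different.
\end{proof}

\subsection{Norm inflation for rougher noise}

\begin{proof}[Proof of Theorem~\ref{thm:inflation}]
The last assertion is Theorem~\ref{thm:system} with $\sg=\ba_{\infty,c^*}$. For the first, write $c=c^n$, $v=c_i^*$, $\delta=c_i-c_j$ and $\bA=\Op(\ba_{\infty,c})$. After splitting the sequence in two, we may assume that $\delta$ has constant sign. By \eqref{eq:a} and \eqref{eq:ba}, for every $\ell\in\Z^3$,
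\begin{equation}\label{eq:A}
 \wh{\bA w}(\ell,t)=|\delta|^{-2\beta}\int_0^ts(t-s)^{-2\beta}k_c(\ell,t-s)\wh w(\ell,s)\dd s,
 \qquad |k_c(\ell,t)|\lesssim(1+t|\ell|)^{-1}.
\end{equation}
All other speed gaps stay away from zero. Hence, for fixed $\ell$,
\begin{equation}\label{eq:Jstar}
 k_c(\ell,t)\longrightarrow J_*:=4\pi\gamma_\beta v^{-3}\sgn(\delta)J^{ij}\qquad\text{as }(c,t)\to(c^*,0).
\end{equation}
Let $\eta=|\delta|^{\beta/(2-\beta)}$, so that $|\delta|^{-2\beta}\eta^{4-2\beta}=1$. Fix $\theta>0$ and put $T=\theta\eta$. Constants below may depend on $\theta$, but not on $n$.

\smallskip\noindent\emph{The linear memory term.}
For $t\le T$ we have $|K_a(t,\ell)|\lesssim T(1+T|\ell|)^{-1}$. Also,
\[
 \bigl\|t^{-2\beta}(1+t|\ell|)^{-1}\bigr\|_{L^2(0,T)}\lesssim T^{1/2-2\beta}(1+T|\ell|)^{-2/5}.
\]
The Cauchy--Schwarz inequality in \eqref{eq:A} thus gives
\[
 |\wh{I\bA w}(\ell,t)|\lesssim(1+T|\ell|)^{-7/5}T^{-1/2}\|\wh w(\ell,\cdot)\|_{L^2(0,t)}.
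\]
Since $1+T|\ell|\ge T\la\ell\ra$, it follows for $\sigma\in\R$ and $0\le\mu\le7/5$ that
\begin{equation}\label{eq:IA}
 \|I\bA w(t)\|_{H^{\sigma+\mu}}\lesssim T^{-\mu}\Bigl(\frac1T\int_0^t\|w(s)\|_{H^\sigma}^2\dd s\Bigr)^{1/2}.
\end{equation}
Iterating the case $\mu=0$ bounds the norm of $(I\bA)^m$ on $\cY_T$ by $C^m/\sqrt{m!}$. Hence $(1-I\bA)^{-1}$ is bounded on $\cY_T$, uniformly in $n$.

\smallskip\noindent\emph{Existence up to time $\theta\eta$.}
Replace the second equation of \eqref{eq:fixed} by the equivalent equation
\[
 Y=(1-I\bA)^{-1}\bigl[u^{\rm lin}+I\cN+I\bA(\Psi+V+X)\bigr].
\]
We use the norm $T^{-1/2}\|X\|_{\cX_T}+\|Y\|_{\cY_T}$ and its ball of radius $T^{-3/4}$. On this ball,
\[
 \|w\|_{C_TH^{2/5}}\lesssim T^{-3/4},\qquad \|w\|_{L^5_TL^{10/3}}\lesssim T^{1/5-3/4}.
\]
By \eqref{eq:est}, and by \eqref{eq:IA} with $\mu=6/5$ and $\mu=1/5$,
\begin{equation}\label{eq:sizes}
\begin{aligned}
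 \|I_i(w_b<\Psi_j)\|_{\cX_T}&\lesssim T^{1/4},&
 \|\cN\|_{L^1_TH^{-2/5}}&\lesssim T^{-1/2},\\
 \|I\bA\Psi\|_{\cY_T}&\lesssim T^{-7/10},&
 \|I\bA(V+X)\|_{\cY_T}&\lesssim T^{-9/20}.
\end{aligned}
\end{equation}
The third bound uses $\|\Psi\|_{C_TH^{-3/5}}\lesssim T^{1/2}$. The image of the ball therefore has radius $O(T^{-7/10})$.

In the same norm, the quadratic term has Lipschitz constant $O(T^{1/4})$. The term $I\bA X$ has Lipschitz constant $O(T^{3/10})$, and the remaining terms have $O(T^{1/2})$. For large $n$ the map is a contraction of the ball. Thus $u=u_{\infty,c}$ exists on $[0,\theta\eta]$ and satisfies \eqref{eq:sizes}.

\smallskip\noindent\emph{The rescaled Fourier mode.}
We have
\[
 u-I\bA u=u^{\rm lin}+\Psi+V+X+I\cN .
\]
At the fixed frequency $q$, the right side tends to $\wh\phi_0(q)$, uniformly on $[0,T]$. Indeed, the coefficients of $\Psi$ and $V$ tend to zero by Lemma~\ref{lem:data}. That of $X$ is $O(T^{1/4})$. That of $I\cN$ is $O(T^{1/2})$, because $|K_a(t,q)|\le T$.

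Put $F_n(t)=\wh u(q,\eta t)$ for $0\le t\le\theta$. By \eqref{eq:A} and \eqref{eq:Jstar}, the rescaled action of $I\bA$ on this mode converges, in operator norm on $C([0,\theta])$, to
\[
 \cK F(t)=J_*\int_0^t(t-t')\int_0^{t'}s(t'-s)^{-2\beta}F(s)\dd s\dd t' .
\]
This is a Volterra operator with bounded kernel, so $1-\cK$ is invertible. Hence $F_n\to\sum_{m\ge0}\cK^m\wh\phi_0(q)$ uniformly. For $p\ge0$ and a constant vector $x$, the beta integral gives
\[
 \cK(t^px)=\frac{\Gamma(1-2\beta)\Gamma(p+2)}{\Gamma(p+5-2\beta)}\,t^{p+4-2\beta}J_*x .
\]
Therefore
\begin{equation}\label{eq:E}
 \wh u_{\infty,c^n}(q,\theta\eta)\longrightarrow E(\theta^{4-2\beta}),\qquad
 E(\zeta)=\sum_{m\ge0}e_m\zeta^mJ_*^m\wh\phi_0(q),
\end{equation}
where the $e_m$ do not depend on $\theta$ and satisfy $0<e_m\le C^m(m!)^{-(3-2\beta)}$.

The function $E$ is entire, of order at most $1/(3-2\beta)<1/2$. It is not constant, since $J_*\wh\phi_0(q)\ne0$. By the Phragm\'en--Lindel\"of principle, an entire function of order less than $1/2$ that is bounded on a ray is constant \cite{L}. So $E$ is unbounded on $[0,\infty)$.

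For each integer $M$, choose $\theta_M$ with $|E(\theta_M^{4-2\beta})|>M$. For all large $n$, the time $\theta_M\eta$ is less than $1/M$, the solution exists up to that time, and its $q$-th coefficient there has modulus greater than $M$ by \eqref{eq:E}. Letting $M$ tend to infinity slowly with $n$ defines the times $t_n$.
\end{proof}

\end{document}
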